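# Near-optimal Privacy-centric Cross-publisher Counting Via One-bit Vector of Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $k$ publishers knows which of $n$ users it reached. An advertiser wants counts from the resulting Venn diagram, such as union reach or incremental reach. Peng et al. (2020) proposed the Vector of Counts (VoC) as a locally private summary for this purpose. They did not determine how accurate a local solution can be.

This paper determines the smallest worst-case root mean squared error for every such count, up to a factor polynomial in $k$ and independent of all other parameters. The result covers all interactive protocols with a public transcript, pure $\epsilon$-differential privacy with $\epsilon\le2$, and $b\ge3\lceil\log_2(n+1)\rceil$ bits per publisher. One non-interactive release, a subsampled VoC with one bit per bucket, attains this error for all counts at once. For union reach at fixed $\epsilon$, we identify the exact exponent of the error as the value of a planar obstacle problem. No computational efficiency is claimed.

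## 1 Introduction

Advertisers need to deduplicate audiences across publishers that cannot share raw data. In a local solution, everything a publisher releases is differentially private (DP), and no secure central system is used.

Peng et al. (2020) gave such a solution. Each publisher hashes its users into buckets and releases noisy bucket counts. Their estimator is accurate for two publishers. For more publishers, inclusion-exclusion has rapidly growing variance, and their sequential estimator is biased. Interpreting Desfontaines et al. (2019), they argued that some trade-off between bias and variance is unavoidable. They also suggested that aggregating into buckets could serve other measurements.

This paper answers the questions behind these remarks, for pure DP with $\epsilon\le2$ and summaries of at least logarithmic length.

- **What is the trade-off?** One formula gives the optimal error of every counting query, at every privacy level and summary length, up to $\mathrm{poly}(k)$ (Theorem 1).
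- **Could another summary do much better?** No. A one-bit variant of VoC, released before the query is known, is within $\mathrm{poly}(k)$ of every interactive protocol designed for that query (Theorem 1).
- **What is the best error for reach?** Fix $\epsilon$, and put $N=\min(n,b)$ and $v=e^\epsilon/(e^\epsilon-1)^2$. When $\ln N\ll k\ll\ln^3N/(\ln\ln N)^2$, the optimal error is
$$n\exp\Big[-\big(\tfrac\kappa4+o(1)\big)\sqrt{\ln^3N/(kv)}\Big]$$
for an absolute constant $\kappa$. Theorem 2 also gives the exponent for smaller $k$.

The polynomial factor matters because the errors themselves can be exponential in $k$. A comparison that lost a constant per publisher, or a power of $N$, would not determine these exponents.

There are several lines of earlier work. McGregor et al. (2010) proved a lower bound of nearly $\sqrt n$ for two-party inner products. Kairouz et al. (2014) proved that randomized response is exactly optimal for every function when each party holds one bit, which is our case $n=1$. Chakraborty et al. (2025) and Auddy et al. (2026) obtained minimax rates for correlation and regression with two private servers. Hadar et al. (2019) found the communication cost of two-party correlation estimation without privacy.

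For many parties, Cohen-Addad et al. (2023) studied pattern counting, Hehir et al. (2023) built mergeable private sketches, and Amorino and Gloter (2025) treated mechanisms that privatize each entry separately. Estimating reach from randomized response is the noisy population recovery problem. Polyanskiy et al. (2017) and De et al. (2017) solved it up to a constant factor in the exponent. Theorem 2 identifies that constant for reach in the above range, and applies to all protocols.

Section 2 defines the problem. Sections 3 and 4 give the algorithms and the main theorem. Section 5 presents the inequality behind the lower bound. Sections 6 and 7 treat reach and frequency, and Section 8 concludes. Proofs are in the appendix.

## 2 Problem description: locally private cross-publisher counting

Unless stated otherwise,
$$k\ge2,\qquad 0<\epsilon\le2,\qquad 3\lceil\log_2(n+1)\rceil\le b\le\infty,$$
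and $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Raw datasets and queries

Publisher $j$ holds a set $S_j\subseteq\{1,\dots,n\}$. Put $x_{uj}=1$ if $u\in S_j$ and $x_{uj}=0$ otherwise. User $u$ has pattern $x_u\in\{0,1\}^k$. A *counting query* is
$$F(x)=\sum_{u=1}^nf(x_u),\qquad f:\{0,1\}^k\to\mathbb R.$$
Union reach corresponds to $f(a)=\mathbf 1[a\ne0]$.

### 2.2 Protocols and differential privacy

**Definition 1.** A *protocol* starts with public randomness $T_0$ and runs for any finite number of rounds. Publishers take turns posting messages, possibly empty. The distribution of a message depends only on the speaker's set and the transcript so far.

The protocol is *$\epsilon$-DP* if changing one bit $x_{uj}$ changes the probability of any event of the full transcript $T$ by a factor of at most $e^\epsilon$. It has *length $b$* if at most $2^{kb}$ transcripts are possible for each value of $T_0$.

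Private randomness kept between rounds is covered, since it can be resampled from its conditional law. The optimal error is
$$R^*(f)=\inf\ \max_x\ \big(\mathrm E[\hat F(T)-F(x)]^2\big)^{1/2},$$
where the infimum is over all $\epsilon$-DP protocols of length $b$ and all estimators.

### 2.3 The benchmark

We identify a function $h$ on the cube with its multilinear polynomial. We write $\partial_Bh$ for its mixed derivative in the variables $B$, and $\|h\|_\infty$ for its maximum absolute value on the cube. Unmarked norms are Euclidean norms or the associated operator norms.

Randomized response flips each bit of $a$ with probability $1/(1+e^\epsilon)$. After debiasing, it gives a vector $\hat a$ with independent coordinates of mean $a_j$ and variance $v=e^\epsilon/(e^\epsilon-1)^2$. Hence
$$\mathrm E\,h(\hat a)=h(a),\qquad \mathrm E\,h(\hat a)^2=\sum_Bv^{|B|}(\partial_Bh(a))^2.\tag{1}$$
For $\epsilon\le3$ we have $c\epsilon^{-2}\le v\le\epsilon^{-2}$. Since $d\ln v/d\ln\epsilon$ is bounded there, multiplying $\epsilon$ by $1\pm1/k$ changes each of $v,\dots,v^k$ by at most a constant factor.

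**Definition 2.** Let $L_1(h)=\max_j\|\partial_jh\|_\infty$, and put
$$V(h,a)^2=\sum_{|B|\ge2}v^{|B|}(\partial_Bh(a))^2,\qquad V(h)=\max_{a\in\{0,1\}^k}V(h,a),\qquad \Gamma=\max\Big\{\epsilon\sqrt n,\frac{\epsilon^2n}{\sqrt b}\Big\}.$$
The *benchmark* is
$$\mathcal R(f)=\min_h\Big\{n\|f-h\|_\infty+\frac{L_1(h)}\epsilon+\Gamma V(h)\Big\}.$$

The first term is the bias from answering $h$ instead of $f$. The second is the noise a trusted curator would add. The third is the cost of keeping the datasets apart.

We also write $L_2(h)=\max_{i\ne j}\|\partial_i\partial_jh\|_\infty$, and $h_0$ for $h$ with its monomials of degree at most one removed. Changing one coordinate at a time from the origin gives the first two of the bounds
$$L_1(h_0)\le kL_2(h),\qquad\|h_0\|_\infty\le k^2L_2(h),\qquad L_2(h)\le V(h)/v.\tag{2}$$
The third is immediate from the definition of $V$.

## 3 Summarizing algorithm: one-bit Vector of Counts

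We modify the VoC of Peng et al. by subsampling users, adding two noisy totals, and keeping one bit per bucket. Call the privacy level *high* if $\epsilon\le1/(100k^3)$, and *moderate* otherwise. Put $\gamma=\epsilon(1-1/k)$ and $b'=\lfloor b/3\rfloor$.

**Algorithm 1: Summarize a set.**

1. Publicly draw a uniform subset $\mathcal U$ of $s$ users and assign them to $m$ buckets.
   - At high privacy, $s=\min\{n,\lfloor b'/(100k\epsilon)^2\rfloor\}$ and $m=\lceil(100k\epsilon)^2s\rceil$. Users are assigned independently and uniformly.
   - At moderate privacy, $s=m=\min(n,b')$, with one user per bucket.
2. Publisher $j$ adds independent Laplace noise of scale $2k/\epsilon$ to $|S_j|$ and to $s_j=|S_j\cap\mathcal U|$. It releases the nearest values $\tilde n_j\in\{0,\dots,n\}$ and $\tilde s_j\in\{0,\dots,s\}$.
3. It counts its users in each bucket $i$ and adds independent noise. It releases $Y_{ij}=1$ if the result exceeds a threshold, and $Y_{ij}=-1$ otherwise.
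   - At high privacy, the noise is Laplace with scale $1/\gamma$, and the threshold is $\tilde s_j/m$.
   - At moderate privacy, the noise is two-sided geometric with ratio $e^{-\gamma}$, and the threshold is $1/2$.

**Proposition 1.** *Algorithm 1 is $\epsilon$-DP and has length $b$.*

Indeed, the three releases use budgets $\epsilon/(2k)$, $\epsilon/(2k)$ and $\gamma$, and each takes at most $b/3$ bits.

At moderate privacy, step 3 is exactly randomized response with parameter $\gamma$. At high privacy, aggregation is what gives the right dependence on $\epsilon$.

## 4 Estimation of an arbitrary count

We first estimate the sample intersections $s_A=|\mathcal U\cap\bigcap_{j\in A}S_j|$ for $|A|\ge2$. At moderate privacy, we take $\hat s_A=\sum_{u\in\mathcal U}\prod_{j\in A}\hat x_{uj}$, using the debiased bits.

At high privacy, we fit a Poisson model of one bucket. Let $\Lambda$ be the set of nonnegative tables $(\lambda_a)_{a\in\{0,1\}^k}$ with $\sum_a\lambda_a=s$ and $\sum_a\lambda_aa=\tilde s$, where $\tilde s=(\tilde s_j)_j$. For a table $\lambda$, take independent $N_a\sim\mathrm{Poisson}(\lambda_a/m)$ and put
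$$z=\gamma\Big(\sum_aN_aa-\frac{\tilde s}m\Big),\qquad \phi(t)=\mathrm{sgn}(t)(1-e^{-|t|}),\qquad\Phi_A(z)=\prod_{j\in A}\phi(z_j).$$
Here $\phi(t)$ is the expected sign of $t$ plus standard Laplace noise. Let $\delta_j$ be the forward divided difference of step $\gamma$ in coordinate $j$, and let $\delta_B=\prod_{j\in B}\delta_j$. Define
$$\theta_A(\lambda)=\frac{\gamma^{|A|}}m\sum_a\lambda_a\prod_{j\in A}a_j,\qquad P_A(\lambda)=\mathrm E\,\Phi_A(z),\qquad J_{AB}(\lambda)=\mathrm E\,\delta_B\Phi_A(z).$$

**Algorithm 2: Intersection estimates at high privacy.**

1. If $m\le k^8$, return $\hat s_A=0$ for all $A$.
2. Let $d$ be the least integer with $(k\epsilon)^{d-1}\le m^{-1/2}$. Index vectors and matrices by $\mathcal A=\{A:2\le|A|\le d\}$.
3. Compute $\bar Y_A=m^{-1}\sum_i\prod_{j\in A}Y_{ij}$. Choose $\hat\lambda\in\Lambda$ minimizing $\|\bar Y-P(\lambda)\|$.
4. Apply the classical one-step correction $\tilde\theta=\theta(\hat\lambda)+J(\hat\lambda)^{-1}(\bar Y-P(\hat\lambda))$.
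5. Return $\hat s_A=m\gamma^{-|A|}\tilde\theta_A$ for $A\in\mathcal A$, and $\hat s_A=0$ for $|A|>d$.

**Proposition 2.** *At high privacy, for every sample $\mathcal U$ and every real vector $\beta$, the sum $\sum_{|A|\ge2}\beta_A\gamma^{|A|}(\hat s_A-s_A)$ has root mean square at most $Ck^5\epsilon\sqrt s\,\|\beta\|$.*

The query enters only at the last step. Let $h=\sum_A\alpha_A\prod_{j\in A}a_j$ attain $\mathcal R(f)$, and report
$$\hat F_{\rm VoC}=n\alpha_\varnothing+\sum_j\alpha_{\{j\}}\tilde n_j+\frac ns\sum_{|A|\ge2}\alpha_A\hat s_A.\tag{3}$$
For reach, this is inclusion-exclusion with optimized coefficients. Let $R_{\rm VoC}(f)$ be its worst-case root mean squared error.

**Theorem 1 (Universal optimality).** *For all $n\ge1$, $k\ge2$, $0<\epsilon\le2$, $b\ge3\lceil\log_2(n+1)\rceil$ and $f:\{0,1\}^k\to\mathbb R$,*
$$ck^{-5}\,\mathcal R(f)\ \le\ R^*(f)\ \le\ R_{\rm VoC}(f)\ \le\ Ck^6\,\mathcal R(f).$$

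For two-publisher reach, the error is of order $\min\{n,\sqrt n/\epsilon+n/\sqrt b\}$. This matches the first two terms in the variance formula of Peng et al. Theorem 1 also settles the choice of length: for every query, going beyond $b=n\epsilon^2$ gains at most $\mathrm{poly}(k)$.

## 5 Limits of interactive protocols

The lower bound rests on the following inequality. It bounds the total response of a statistic to the patterns of individual users.

**Proposition 3.** *Let $\epsilon\le3$, $\eta=1/(4k)$ and $\mathcal P=\{\eta,1-\eta\}^k$. Let the input bits $X_{uj}$ be independent, with $\mathrm EX_u=p_u\in\mathcal P$. Let $T$ be the transcript of an $\epsilon$-DP protocol with $I(X;T)\le kb$ nats. For a square-integrable $\hat F(T)$, put $H_u(a)=\mathrm E[\hat F\mid X_u=a]$. Then*
$$\frac\Gamma n\sum_uV(H_u,p_u)\le Ck^{7/2}\,\mathrm{sd}(\hat F).$$

The difficulty is that a transcript can create strong posterior correlations among one publisher's users. In the analysis, we reveal a random $\eta$ fraction of the bits and subtract the effect of that disclosure from the posterior means. This controls the correlations at the cost of a factor $1+O(1/k)$ per publisher.

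Revealing random coordinates to reduce correlation is the pinning idea of Montanari (2008). Bounding a posterior variance through a simple estimator follows El Alaoui and Montanari (2022). Step 3 of our proof adapts the extreme-point argument of Kairouz et al. (2014).

We also need two elementary bounds. The first is standard. The second is a mean-square version of the bound of McGregor et al. (2010).

**Proposition 4.** *$R^*(f)\ge c\min(n,1/\epsilon)L_1(f)$ and $R^*(f)\ge c\sqrt n\,L_2(f)$.*

Proposition 3 assumes independent publishers. To handle correlated ones, we draw the $p_u$ at random. A minimax argument, in the spirit of the duality in Polyanskiy et al. (2017), then extracts one polynomial $h$ from any protocol.

## 6 Reach estimation for many publishers

In this section $\epsilon$ is fixed and $N=\min(n,b)\ge2$. Define an obstacle on the complex plane by
$$\psi(z)=\min\Big\{0,\ \frac k2\ln(1+v|1-z|^2)-\frac12\ln N\Big\}\qquad(|z|\le1),$$
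and $\psi(z)=k\ln|z|+\psi(1/\bar z)$ for $|z|>1$. Put
$$\mathcal E(k,N)=-\sup\{u(0):u\text{ is subharmonic on }\mathbb C,\ u\le\psi\}.$$

Its limit for large $k$ involves a problem without parameters. Let $U$ be the largest subharmonic function on $\{\mathrm{Re}\,\zeta>0\}$ with $U(\zeta)\le\min(0,|\zeta|^2-1)$, and define
$$\kappa=\lim_{x\to+\infty}-xU(x).$$
We prove that this limit exists and lies in $[4/(3\pi),4/\pi]$.

**Theorem 2 (The exponent of reach).** *Fix $\epsilon\in(0,2]$. For union reach,*
$$\ln(n/R^*)=\mathcal E(k,N)+O_\epsilon(\ln k),$$
*and the same holds for $R_{\rm VoC}$. Moreover:*

1. *If $k\ln\frac{(1+2v)^2}{1+v}\le\ln N$, then $\mathcal E=\frac12\ln N-\frac k2\ln(1+v)$.*
2. *The ratio $\mathcal E/\ln N$ depends only on $k/\ln N$ and $\epsilon$.*
3. *As $k/\ln N\to\infty$, $\ \mathcal E=\big(\frac\kappa4+o(1)\big)\sqrt{\ln^3N/(kv)}$.*

Take $\epsilon=\ln3$, the value used by Peng et al. Part 1 says that the optimal mean squared error is $(n^2/N)(7/4)^k$, up to $\mathrm{poly}(k)$, whenever $k\le\ln N/\ln(25/7)$. In that range, neither bias nor interaction improves the base $7/4$. In part 3, the main term dominates the $O(\ln k)$ remainder when $k=o(\ln^3N/(\ln\ln N)^2)$.

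## 7 Stratified VoC for frequency estimation

Suppose publisher $j$ holds capped frequencies $t_{uj}\in\{0,\dots,q\}$, and privacy protects any change of one $t_{uj}$. Every query has a unique expansion
$$f(t)=\sum_{\tau\in\{0,\dots,q\}^k}\alpha_\tau\prod_{j:\tau_j\ne0}\mathbf 1[t_j=\tau_j].$$
Let $|\tau|$ be the number of nonzero entries of $\tau$. Put $e_1=\min(n,1/\epsilon)$, and $e_d=\min(n,\Gamma\epsilon^{-d})$ for $d\ge2$.

**Proposition 5.** *Let $b\ge3q\lceil\log_2(n+1)\rceil$. Up to factors depending only on $k$ and $q$, the optimal error is $\sum_{\tau\ne0}|\alpha_\tau|e_{|\tau|}$. It is attained by applying Algorithm 1 to the $kq$ frequency layers with budget $\epsilon/2$ and length $b/q$.*

In particular, each histogram entry below the cap has optimal error of order $e_k$. The factors here are not claimed to be polynomial in $k$.

## 8 Concluding remarks

For worst-case counts over a Venn diagram, interaction and advance knowledge of the query are together worth at most $\mathrm{poly}(k)$. A one-bit VoC already contains the needed information.

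The results have limits. The powers of $k$ are not optimized, and evaluating (3) may take time exponential in $k$. We assume a known universe and fully random hashing, and we do not treat approximate DP. We have no closed form for $\kappa$. A characterization of frequency queries with polynomial dependence on $k$ is left open.

## Appendix: Proofs

### Proof of Proposition 2

For any $d\ge1$,
$$\sum_{|A|>d}\gamma^{|A|}s_A\le s(k\epsilon)^{d+1}\le k\epsilon\sqrt{sm}\,(k\epsilon)^{d-1}.$$
If $m\le k^8$, the case $d=1$ proves the claim. Otherwise, the sets omitted by Algorithm 2 contribute at most $k\epsilon\sqrt s\,\|\beta\|$.

Assume now that $m>k^8$, and restrict all vectors to $\mathcal A$. Let $\lambda^0$ be the true table of the sample. Since $\sqrt m\le200k\epsilon\sqrt s$, it suffices to prove
$$\|\langle\beta,\tilde\theta-\theta(\lambda^0)\rangle\|_{L^2}\le Ck^4\|\beta\|/\sqrt m.\tag{4}$$
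Let $K=|\mathcal A|\le k^d$. Minimality of $d$ and $k^2\le1/(k\epsilon)$ give
$$K^2\le k^4(k\epsilon)^{-(d-2)}\le k^4\sqrt m.\tag{5}$$

*Step 1: moments and centering.* Suppose $z_j=\gamma(Z_j-\mathrm EZ_j)$, where each $Z_j$ is binomial or Poisson with mean at most $s/m$. Then $\mathrm Ez_j^2\le(100k)^{-2}$, and $\mathrm Ee^{tz_j}\le\exp(t^2/(100k)^2)$ for $|t|\le2k$. Hölder's inequality, followed by $e^x-1\le xe^x$ and Cauchy–Schwarz, gives
$$\mathrm Ee^{2\|z\|_1}\le3,\qquad\mathrm Ee^{\|z\|_1}\le1.02.\tag{6}$$

Put $\sigma=(\gamma/m)\sum_j|\tilde s_j-s_j|$. Rounding at most doubles the noise, so $\sigma$ is at most $4k/m$ times a sum of $k$ independent standard exponentials. Since $m\ge64k^2$,
$$\mathrm Ee^{2\sigma}\le2,\qquad\|\sigma\|_{L^4}\le Ck^2/m.\tag{7}$$
For each $j$, toggle bit $j$ of $|\tilde s_j-s_j|$ sampled users so that the total becomes $\tilde s_j$. Use a fixed rule that ignores the buckets. This gives a table $\lambda'\in\Lambda$ with
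$$\|\theta(\lambda')-\theta(\lambda^0)\|\le(1+\gamma)^{k-1}\sigma\le2\sigma.\tag{8}$$

*Step 2: linearization.* Let $\Delta=\theta(\hat\lambda)-\theta(\lambda')$, and move along the segment from $\lambda'$ to $\hat\lambda$. For bounded $g$, differentiating the Poisson probabilities gives
$$\frac d{dt}\mathrm Eg(z)=\sum_a\frac{\hat\lambda_a-\lambda'_a}m\mathrm E[g(z+\gamma a)-g(z)]=\sum_{B\ne\varnothing}\big(\theta_B(\hat\lambda)-\theta_B(\lambda')\big)\mathrm E\,\delta_Bg(z).$$
The singleton terms vanish because both tables lie in $\Lambda$. Also, $\delta_B\Phi_A=0$ unless $B\subseteq A$. Thus $P(\hat\lambda)-P(\lambda')=\bar J\Delta$, where $\bar J$ is the average of $J$ on the segment.

We have $|\phi(t)|\le\min(1,|t|)$, $e^{-|t|-\gamma}\le\delta\phi(t)\le1$, and $|\delta^2\phi|\le1$. By (6), the diagonal entries of $J$ lie in $[0.97,1]$. Each off-diagonal absolute row or column sum is at most $\mathrm E\prod_j(1+|z_j|)-1\le0.02$. Hence $\|J-I\|\le0.05$ throughout $\Lambda$.

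Taking $g=\delta_B\Phi_A$ gives, for any vector $y$,
$$\|\dot Jy\|\le\sum_{A,B,B'}|y_B\Delta_{B'}|\,\mathrm E|\delta_B\delta_{B'}\Phi_A|\le1.02\|y\|_1\|\Delta\|_1\le2K\|y\|\|\Delta\|.$$
Let $e=\bar Y-P(\lambda')$. The choice of $\hat\lambda$ gives $\|\bar J\Delta\|\le2\|e\|$, so $\|\Delta\|\le3\|e\|$. With $\hat J=J(\hat\lambda)$,
$$\tilde\theta-\theta(\lambda')=\hat J^{-1}e+\hat J^{-1}(\hat J-\bar J)\Delta=J(\lambda')^{-1}e+r,\qquad\|r\|\le CK\|e\|^2.\tag{9}$$

*Step 3: the size of $e$.* Condition on $\tilde s$. Let $z_i$ be $\gamma$ times the difference between the count vector of bucket $i$ and $\tilde s/m$. Given the bucket assignment, the $Y_{ij}$ are independent with means $\phi(z_{ij})$.

In one bucket, replace each user's Bernoulli$(1/m)$ multiplicity by a Poisson$(1/m)$ multiplicity. The means agree, and the second differences of $\Phi_A$ in that multiplicity are at most $(k\gamma)^2$ in absolute value. Each replacement therefore changes $\mathrm E\Phi_A$ by at most $(k\gamma)^2/(2m^2)$. The total change is at most $1/m$. The toggles change the expectation by at most $\sigma$.

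Therefore $\|\mathrm E[e\mid\tilde s]\|\le\sqrt K(\sigma+1/m)$. By (5), (7) and $m>k^8$,
$$\big\|\,\|\mathrm E[e\mid\tilde s]\|\,\big\|_{L^4}\le Ck^3m^{-7/8}\le C/\sqrt m.\tag{10}$$

Reassigning one user changes $m^{-1}\sum_i\Phi_A(z_i)$ by at most $2k\gamma/m$, and $s(2k\gamma/m)^2\le1/m$. Apply McDiarmid's inequality to the assignment, and Hoeffding's inequality to the bits given the assignment. The conditional fourth central moment of each $\bar Y_A$ is then at most $C/m^2$. With (5), (9) and (10), this yields
$$\big\|\,\|r\|\,\big\|_{L^2}\le CK^2/m\le Ck^4/\sqrt m.\tag{11}$$

*Step 4: the linear term.* Put $w=J(\lambda')^{-\top}\beta$. This vector is determined by $\tilde s$, and $\|w\|\le2\|\beta\|$. Continue to condition on $\tilde s$.

Given the assignment, $Y_i$ has density at most $e^{\|z_i\|_1}$ relative to uniform signs. By Parseval's identity and (6), the expected conditional variance of $\langle w,\bar Y\rangle$ is at most $Ce^{2\sigma}\|w\|^2/m$.

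Deleting user $u$ changes the conditional mean by at most
$$\frac{\|w\|}m\sum_A|\Phi_A(z+\gamma x_u)-\Phi_A(z)|\le\frac{\|w\|}m\big((1+\gamma)^k-1\big)e^{\|z\|_1}\le\frac{2k\gamma\|w\|}me^{\|z\|_1},$$
where $z$ describes the bucket of $u$ without $u$. By the Efron–Stein inequality and (6), the variance of the conditional mean is also at most $Ce^{2\sigma}\|w\|^2/m$.

Now (7) and (10) give $\|\langle w,e\rangle\|_{L^2}\le C\|\beta\|/\sqrt m$. Together with (8), (9) and (11), this proves (4). □

### Proof of Theorem 1, upper bound

Replacing $f$ by $h$ costs at most $n\|f-h\|_\infty$. The noisy totals cost at most $Ck^2L_1(h)/\epsilon$.

At moderate privacy, $n/\sqrt s\le C\Gamma/\epsilon^2$. At high privacy, $n/\sqrt s\le Ck\Gamma/\epsilon\le C\Gamma/\epsilon^2$. By (2), sampling therefore costs at most $n\|h_0\|_\infty/\sqrt s\le Ck^2\Gamma V(h)$.

It remains to bound the error from the $\hat s_A$. At moderate privacy, (1) and (2) bound it by
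$$C\frac n{\sqrt s}(1+k^{3/2}\epsilon)V(h)\le Ck^6\Gamma V(h),$$
since $1/\epsilon<100k^3$. At high privacy, apply Proposition 2 with $\beta_A=\alpha_A\gamma^{-|A|}$. Here $\gamma^{-2}\le v(1+C/k)$, so $\|\beta\|\le CV(h,0)$. The error is at most $Ck^5\epsilon(n/\sqrt s)V(h)\le Ck^6\Gamma V(h)$. □

### Proof of Proposition 3

Put $\varrho=\eta(1-\eta)$, the variance of each bit. Choose unit vectors $(c_{uB})_{|B|\ge2}$ with
$$\sum_Bc_{uB}v^{|B|/2}\partial_BH_u(p_u)=V(H_u,p_u).$$
Let $g_u(y)=\sum_{|B|\ge2}c_{uB}\prod_{j\in B}y_j$, and let $S=\sum_ug_u(\sqrt v(X_u-p_u)/\varrho)$. Expanding $H_u$ around $p_u$ gives
$$\sum_uV(H_u,p_u)=\mathrm E[\hat FS].\tag{12}$$

*Step 1: revealing bits.* Take independent $B_{uj}\sim\mathrm{Bernoulli}(\eta)$, independent of $(X,T)$. Let $X^j$ be publisher $j$'s column, and let $W^j=(B_{uj},B_{uj}X_{uj})_u$. Write $T_t$ for the transcript after round $t$. Martingales refer to the filtration generated by $(T_t,W)$, and a missing time argument means the final time.

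By induction on rounds, the pairs $(X^j,W^j)$ are independent given $T_t$. The conditional law of pair $j$ changes only when $j$ speaks. Thus
$$M^j(t)=\mathrm E[X^j\mid T_t,W]$$
depends only on $(T_t,W^j)$ and moves only in those rounds. Define
$$\xi_{uj}(t)=\frac{\sqrt v}\varrho\cdot\frac{M_{uj}(t)-M_{uj}(0)}{1-\eta},\qquad G(t)=\sum_ug_u(\xi_u(t)).$$
Only one coordinate of $\xi_u$ moves in each round. Hence every multilinear function of $\xi_u$ is a bounded martingale. In particular, $G$ is a martingale starting at zero.

Since $M_{uj}(0)=p_{uj}+B_{uj}(X_{uj}-p_{uj})$, we have
$$\mathrm E[\xi_{uj}\mid T]=(\sqrt v/\varrho)\,\mathrm E[X_{uj}-p_{uj}\mid T].$$
Conditional independence and multilinearity give $\mathrm E[G\mid T]=\mathrm E[S\mid T]$. So the quantity in (12) is at most $\mathrm{sd}(\hat F)\sqrt{\mathrm EG^2}$.

*Step 2: summing over rounds.* Let $y\in\mathbb R^n$ be a bounded function of $(T_t,W^{-j})$. A conditional mean minimizes squared error, so we may compare $M_{uj}(t)$ with the estimator $p_{uj}+B_{uj}(X_{uj}-p_{uj})/\eta$. The variables $B_{uj}$ of column $j$ are independent of $(X,T,W^{-j})$, so cross terms vanish and
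$$\mathrm E\langle y,X^j-M^j(t)\rangle^2\le\frac1\eta\sum_u\mathrm E[y_u^2(X_{uj}-p_{uj})^2]\le\frac{e^\epsilon\varrho}\eta\mathrm E\|y\|^2.\tag{13}$$
The last step uses privacy. Conditioning on $(T_t,W^{-j})$ increases the probability of either value of $X_{uj}$ by a factor of at most $e^\epsilon$.

Define
$$w^j(t)=(\partial_jg_u(\xi_u(t)))_u,\qquad D_j(t)=\mathrm E\langle w^j(t),X^j-M^j(t)\rangle^2.$$
The martingale $w^j$ starts at zero and depends only on $(T_t,W^{-j})$. There are two kinds of rounds.

- If $j$ speaks, $w^j$ is unchanged. By orthogonality, $D_j$ decreases by $\mathrm E\langle w^j,\Delta M^j\rangle^2$.
- If another publisher speaks, the conditional covariance of $X^j$ is unchanged. Since $\Delta w^j$ is a martingale increment, the cross term vanishes. So $D_j$ increases by $\mathrm E\langle\Delta w^j,X^j-M^j(t)\rangle^2$.

We have $D_j(0)=0$ and $D_j\ge0$, so the total decrease is at most the total increase. By (13),
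$$\sum_{t:\,j\text{ speaks}}\mathrm E\langle w^j(t),\Delta M^j(t)\rangle^2\le\frac{e^\epsilon\varrho}\eta\sum_t\mathrm E\|\Delta w^j(t)\|^2=\frac{e^\epsilon\varrho}\eta\mathrm E\|w^j\|^2.$$
When $j$ speaks, $\Delta G=\sqrt v\langle w^j,\Delta M^j\rangle/(\varrho(1-\eta))$. Summing over $j$ gives
$$\mathrm EG^2\le\frac{Ck^2}{\epsilon^2}\sum_u\mathrm E\|\nabla g_u(\xi_u)\|^2.\tag{14}$$

*Step 3: using privacy.* If $B_{uj}=1$, then $\xi_{uj}(t)=0$. Otherwise, the posterior odds of $X_{uj}$ are within $e^{\pm\epsilon}$ of the prior odds. Writing $p=p_{uj}$, this gives $\xi_{uj}(t)\in[-l_j,r_j]$, where
$$r_j=\frac{e^{\epsilon/2}}{(1-\eta)(1+p(e^\epsilon-1))},\qquad l_j=\frac{e^{\epsilon/2}}{(1-\eta)(1+(1-p)(e^\epsilon-1))}.$$
Thus $c\le l_j,r_j\le C$ and $l_jr_j\le(1-\eta)^{-2}$.

Let $\Psi$ be the multilinear function that agrees with $\|\nabla g_u\|^2$ at the corners of this box. Since $\|\nabla g_u\|^2$ is convex in each coordinate, it is at most $\Psi$ on the box. The value $\Psi(0)$ is an average over corners whose coordinates are independent, with mean zero and variances $l_jr_j$. Therefore
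$$\mathrm E\|\nabla g_u(\xi_u)\|^2\le\mathrm E\Psi(\xi_u)=\Psi(0)\le k(1-\eta)^{-2k}\le2k.\tag{15}$$

*Step 4: using length.* Comparing interpolation weights gives $\Psi(y)\le e^{C\|y\|_1}\Psi(0)$ on the box. Let $\tau$ be the first round with $\|\xi_u(\tau)\|_1\ge1$. By Doob's inequality, such a round exists with probability at most $k\,\mathrm E\|\xi_u\|^2$.

Only one coordinate moves at time $\tau$, so $\|\xi_u(\tau)\|_1\le C$ and $\Psi(\xi_u(\tau))\le Ck$. By optional stopping, this event contributes at most $Ck^2\mathrm E\|\xi_u\|^2$ to $\mathrm E\|\nabla g_u(\xi_u)\|^2$.

If no such round exists, Cauchy–Schwarz and $|B|\ge2$ give
$$\|\nabla g_u(\xi_u)\|^2\le k\Big(\prod_j(1+\xi_{uj}^2)-1\Big)\le2k\|\xi_u\|^2.$$
Hence $\mathrm E\|\nabla g_u(\xi_u)\|^2\le Ck^2\mathrm E\|\xi_u\|^2$.

The input bits are independent given $W$, and $I(X;T\mid W)=I(X;T)-I(W;T)\le kb$. Pinsker's inequality gives
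$$\sum_u\mathrm E\|\xi_u\|^2\le\frac{Ck^2}{\epsilon^2}\sum_{u,j}I(X_{uj};T\mid W)\le\frac{Ck^3b}{\epsilon^2}.$$
Combining this with (14) and (15),
$$\mathrm EG^2\le Ck^7\epsilon^{-2}\min(n,b/\epsilon^2)=Ck^7n^2/\Gamma^2.\qquad\square$$

### Proof of Proposition 4

Let a protocol have error $R$. Choose a pattern and a coordinate attaining $L_1(f)$. Give every user that pattern, and then switch that coordinate for $r=\min(n,\lceil1/\epsilon\rceil)$ users. The answer changes by $rL_1(f)$, and transcript probabilities change by a factor of at most $e^3$. Hence $rL_1(f)\le(1+e^{3/2})R$.

For the second bound, choose two coordinates attaining $L_2(f)$ and fix the others accordingly. Fill the two columns with independent uniform bits. Given $T$, the columns are independent. Let $\Sigma,\Sigma'$ be their conditional covariance matrices.

The centered bilinear part of $F$ is orthogonal to functions of a single column. Thus
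$$\mathrm{Var}(F\mid T)\ge L_2(f)^2\,\mathrm{tr}(\Sigma\Sigma')\ge nL_2(f)^2(\det\Sigma\det\Sigma')^{1/n}.$$
Each determinant is a product of $n$ residual variances from successive linear regressions. By privacy, a bit has variance at least $e^\epsilon/(1+e^\epsilon)^2$ given $T$ and any other bits. Each residual variance is at least this large, so $R^2\ge cnL_2(f)^2$. □

### Proof of Theorem 1, lower bound

Let a protocol have error $R<\infty$. If $n<1/\epsilon$, take $h=f(0)$. Proposition 4 gives $\mathcal R(f)\le nkL_1(f)\le CkR$. Assume now that $n\ge1/\epsilon$.

*Step 1: removing the affine part.* Let each publisher also release $|S_j|$ with Laplace noise of scale $k/\epsilon$. The extended protocol is $\epsilon(1+1/k)$-DP. It reveals at most $kb\ln2+k\ln(n+1)\le kb$ nats.

Subtract the resulting estimate of the affine query $f-f_0$. This gives an estimator $\hat F_0$ for $f_0$ with bias at most $R$. By Proposition 4, its error is at most $R+Ck^{3/2}L_1(f)/\epsilon\le Ck^{3/2}R$.

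Under any input distribution in Proposition 3, the Efron–Stein inequality, (2) and Proposition 4 give
$$\mathrm{Var}\sum_uf_0(X_u)\le nk\eta\,(kL_2(f))^2\le Ck^2R^2.$$
Hence $\mathrm{sd}(\hat F_0)\le Ck^{3/2}R$. The change in $\epsilon$ affects $V$ and $\Gamma$ only by constant factors. Proposition 3, applied to $\hat F_0$, gives
$$\frac\Gamma n\sum_uV(H_u,p_u)\le Ck^5R\qquad\text{for all }p_1,\dots,p_n\in\mathcal P.\tag{16}$$

*Step 2: mixing.* Draw $p_1,\dots,p_n$ independently from a distribution $\mu$ on $\mathcal P$. Define
$$A(\mu)=\mathrm E\hat F_0,\qquad h_\mu=\frac1n\sum_u\mathrm EH_u.$$
The polynomial $H_u$ depends only on the means of the other users, so it is independent of $p_u$. Convexity of $V(\cdot,p)$ and (16) give
$$\Gamma\,\mathrm E_{p\sim\mu}V(h_\mu,p)\le Ck^5R.\tag{17}$$
Also $|A(\mu)-n\mu(f_0)|\le R$. By the product rule, the derivative of $A$ in a direction $\nu$ is $n\nu(h_\mu)$.

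*Step 3: minimax.* Take any three distributions $\mu_0,\mu_1,\pi$ on $\mathcal P$. Put
$$\mu^t=\tfrac12\big(\pi+(1-t)\mu_0+t\mu_1\big),\qquad h=\int_0^1h_{\mu^t}\,dt.$$
Integrating the derivative of $A$ gives $n(\mu_1-\mu_0)(h-f_0)\le4R$. Since $\pi\le2\mu^t$, (17) then gives
$$n(\mu_1-\mu_0)(h-f_0)+\Gamma\,\mathrm E_{p\sim\pi}V(h,p)\le Ck^5R.$$

The left side is continuous, convex in $h$, and affine in $(\mu_0,\mu_1,\pi)$, which ranges over a compact convex set. Under these conditions the infimum and supremum may be exchanged (Sion 1958). So one $h$ satisfies the bound for all triples, after enlarging $C$. Adding a constant to this $h$, we obtain
$$n\max_{\mathcal P}|h-f_0|+\Gamma\max_{p\in\mathcal P}V(h,p)\le Ck^5R.$$

*Step 4: returning to the cube.* The value of a multilinear function at a cube vertex is a fixed linear combination of its values on $\mathcal P$. The absolute values of the coefficients sum to $(1-2\eta)^{-k}\le2$. Apply this to $h-f_0$ and to the vector $(v^{|B|/2}\partial_Bh)_{|B|\ge2}$.

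The polynomial $h'=h+f-f_0$ then satisfies $n\|f-h'\|_\infty+\Gamma V(h')\le Ck^5R$. Finally,
$$L_1(h')/\epsilon\le L_1(f)/\epsilon+2n\|f-h'\|_\infty\le Ck^5R.\qquad\square$$

### Proof of Theorem 2

Constants in this proof may depend on $\epsilon$. We may replace the reach query by its complement $f(a)=\mathbf 1[a=0]$. Put
$$Q(h)=\max_a\big(\mathrm E|h(\hat a)|^2\big)^{1/2},\qquad\omega=\min_h\{\|f-h\|_\infty+N^{-1/2}Q(h)\}\le1.$$

We have $\Gamma\asymp n/\sqrt N$, so (1) gives $\mathcal R(f)\le Cn\omega$. Conversely, let $h$ attain $\mathcal R(f)$. If $\|f-h\|_\infty\ge1/8$, then $\mathcal R(f)\ge n\omega/8$. Otherwise $|\partial_1\partial_2h(0)|\ge1/2$, so $V(h)\ge v/2$ and $Q(h)^2\le V(h)^2+Ck\le CkV(h)^2$. In both cases $\mathcal R(f)\ge cn\omega/\sqrt k$.

By Theorem 1, the first assertion follows once we show
$$ck^{-5/2}e^{-\mathcal E}\le\omega\le e^{-\mathcal E}.\tag{18}$$

*Upper bound in (18).* By the Hahn–Banach theorem, some signed measure $\nu$ on the cube satisfies $\nu(f)=\omega$ and $|\nu(h)|\le\min\{\|h\|_\infty,N^{-1/2}Q(h)\}$ for all $h$. Rotating and taking real parts extends this to complex $h$.

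As in Polyanskiy et al. (2017), consider the generating polynomial $P(z)=\sum_a\nu(a)z^{|a|}$. By (1),
$$Q(z^{|\cdot|})^2\le\big(\max(1,|z|^2)+v|1-z|^2\big)^k.$$
Thus $\ln|P|$ is subharmonic and at most $\psi$. Also $P(0)=\omega$, which proves the bound.

*Lower bound in (18).* We use the following one-dimensional case of the Ohsawa–Takegoshi extension theorem, in the form given by Ohsawa (1988). If $u$ is subharmonic on $\mathbb C$ and $u(0)>-\infty$, there is an entire function $P$ with
$$P(0)=e^{u(0)},\qquad\int_{\mathbb C}|P|^2e^{-2u}(1+|z|^2)^{-2}\,dA\le C,$$
where $C$ is absolute. Using this theorem to pass from subharmonic to holomorphic functions follows Demailly (1992).

Take such a $u$ with $u\le\psi$. The integral bound remains true with $\psi$ in place of $u$. Since $\psi(z)\le k\ln|z|$ outside the unit disc, $P$ is a polynomial of degree at most $k$. Averaging $P(z)$ with $\overline{P(\bar z)}$ makes its coefficients real and preserves this bound.

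The function $\psi$ is $Ck$-Lipschitz. The mean-value inequality on discs of radius $1/k$ gives
$$|P(z)|\le Cke^{\psi(z)}\qquad(|z|\le1).\tag{19}$$
The substitution $z\mapsto1/z$ in the integral gives the same bound for $z^kP(1/z)$. Let $\nu$ be the permutation-invariant signed measure with generating polynomial $P$. By Parseval's identity, $\|\nu\|_1\le Ck^{3/2}$.

We next bound $\nu(h)$. Let $Z$ be the randomized response to $a$, with flip probability $p=1/(1+e^\epsilon)$. Averaging over permutations preserves $\nu(h)$ and does not increase $Q(h)$. We may therefore write $h(\hat a)=g(|Z|)$. Then $\nu(h)=\sum_wg(w)\pi_w$, where
$$\sum_w\pi_wy^w=(1-p+py)^kP(z),\qquad z=\frac{p+(1-p)y}{1-p+py}.$$
The map $y\mapsto z$ preserves the unit disc, and
$$|1-p+py|^2(1+v|1-z|^2)=1-p+p|y|^2.$$
By (19) and Cauchy's estimate,
$$\pi_w^2\le Ck^2N^{-1}(1-p+p\rho^2)^k\rho^{-2w}\qquad(0<\rho\le1).$$

Write $\mathrm{Bin}_t$ for the binomial mass function with parameters $k,t$. Its mode at $t=w/k$ is $w$, so $\mathrm{Bin}_{w/k}(w)\ge1/(k+1)$. There are three ranges.

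- If $pk\le w\le k/2$, take $\rho=1$. The law $\mathrm{Bin}_{w/k}$ is a mixture of laws of $|Z|$, so $g(w)^2\le(k+1)Q(h)^2$.
- If $w<pk$, choose $\rho$ with $p\rho^2/(1-p+p\rho^2)=w/k$, taking a limit when $w=0$. This gives $\pi_w^2\le Ck^3N^{-1}\mathrm{Bin}_p(w)$. The input $a=0$ gives $g(w)^2\mathrm{Bin}_p(w)\le Q(h)^2$.
- If $w>k/2$, complement all bits and use $z^kP(1/z)$.

In every case $|g(w)\pi_w|\le Ck^{3/2}N^{-1/2}Q(h)$. Summing over $w$,
$$e^{u(0)}=\nu(f)\le Ck^{5/2}\big(\|f-h\|_\infty+N^{-1/2}Q(h)\big).$$
Optimizing over $u$ and $h$ completes (18).

*Parts 1 and 2.* Always $\mathcal E\ge-\psi(0)$. Under the condition of part 1, the function
$$u(z)=k\ln|1+v-vz|-\tfrac k2\ln(1+v)-\tfrac12\ln N$$
is at most $\psi$. This follows from the two inequalities
$$|1+v(1-z)|^2\le(1+v)(1+v|1-z|^2),\qquad|1+v-vz|\le(1+2v)\max(1,|z|).$$
Since $u(0)=\psi(0)$, part 1 follows. Part 2 holds because $\psi/\ln N$ depends only on $k/\ln N$ and $\epsilon$.

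*The constant $\kappa$.* The obstacle defining $U$ is continuous, so the upper envelope of its subharmonic minorants is subharmonic. Poisson modification shows that $U$ is harmonic where $|\zeta|>1$.

Let $\vartheta(\zeta)$ be the angle subtended by the segment $[-i,i]$ at $\zeta$. The function $\max(-1,-2\vartheta/\pi)$ is a subharmonic minorant. Hence $-1\le U\le0$, and $U$ tends to zero at infinity and on the imaginary axis outside $[-i,i]$.

By reflection, $U$ extends harmonically near infinity, so $U(x)=-\kappa/x+O(x^{-2})$. The same minorant gives $\kappa\le4/\pi$. Comparing $U$ with the Poisson integral of $-(1-y^2)_+$ gives $\kappa\ge4/(3\pi)$.

*Part 3.* Put $\ell=\frac12\ln N$ and $r=\sqrt{2\ell/(kv)}\to0$. The map
$$\zeta(z)=\frac2r\cdot\frac{1-z}{1+z}$$
sends the unit disc onto the right half-plane, and $|1-z|\le r|\zeta|$. Thus $\psi\le\ell\min(0,|\zeta|^2-1)$ on the disc, which gives
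$$\mathcal E\ge-\ell U(2/r)=(1+o(1))\kappa\ell r/2.$$

For the converse, fix $0<\delta<1/9$ and put $\beta=1+8\delta$. Let $u_1(z)=\beta\ell\,U(\zeta(z)/\beta)$. Convolve $u_1$ with a standard smooth radial probability kernel of radius $\delta r$, and evaluate the result at $(1-2\delta r)z$. Call this function $u_2(z)$. It is smooth, nonpositive and subharmonic near the closed disc, with
$$u_2(0)\ge u_1(0),\qquad|\nabla u_2|\le C\ell/(\delta r)=o(k).$$

Suppose $|z|\le1$ and $\psi(z)<0$. Then $|1-z|\le(1+o(1))r$ and $\psi(z)=\ell(|1-z|^2/r^2-1+o(1))$, uniformly in $z$. Each point $z'$ entering the average satisfies $|\zeta(z')|\le|1-z|/r+3\delta+o(1)$. Hence
$$u_2(z)\le\psi(z)+\ell(7\delta+1-\beta+o(1)).$$
So $u_2\le\psi$ on the closed disc once $r$ is small.

Extend $u_2$ outside the disc by $k\ln|z|+u_2(1/\bar z)$. By the gradient bound, near the unit circle the extension is the maximum of this expression and $u_2(z)$. It is therefore subharmonic on $\mathbb C$, and it is at most $\psi$. Thus
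$$\mathcal E\le-\beta\ell\,U(2/(\beta r))=(\beta^2+o(1))\kappa\ell r/2.$$
Let $\delta\to0$, and note that $\ell r/2=\frac14\sqrt{\ln^3N/(kv)}$. □

### Proof of Proposition 5

Changing one frequency changes at most two layer bits, so the stratified release is $\epsilon$-DP. This is the privacy argument of Peng et al. Each term of the expansion is a monomial in the layer bits. Taking $h$ to be that monomial or zero, Theorem 1 estimates a term of degree $d$ with error $O_{k,q}(e_d)$. Summing proves the upper bound.

For the lower bound, fix $\tau\ne0$ with support $A$, and restrict to $t_j=\tau_ja_j$ with $a\in\{0,1\}^k$. The restricted query $f'$ has $\partial_Af'(0)=\alpha_\tau$. For every $h$,
$$|\alpha_\tau|\le2^{|A|}\|f'-h\|_\infty+|\partial_Ah(0)|.$$
The last term is at most $L_1(h)$ if $|A|=1$, and at most $v^{-|A|/2}V(h)$ otherwise. Hence $|\alpha_\tau|e_{|\tau|}=O_k(\mathcal R(f'))$. Apply Theorem 1 and take the largest term.

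Finally, for the histogram entry at total frequency $1\le t<q$, the choice $\tau=(t,q,\dots,q)$ gives $f'=a_1\prod_{j>1}(1-a_j)$, so $|\alpha_\tau|=1$. □
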